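\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\hpi}{{\hat\pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{Learning Langevin transition kernels\\ without observing transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive methods learn the transition kernel of a diffusion by classifying pairs of consecutive observations. A Langevin diffusion is determined by its stationary density, so in principle the pairs are unnecessary. However, the drift is a derivative of the log-density, and the usual perturbation bounds give nothing when only the density is estimated accurately.

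In this work, we show that an accurate density is enough. If two log-concave densities are at Hellinger distance $\epsilon$, then the joint laws of two observations from their stationary Langevin diffusions are at Hellinger distance at most $15\epsilon$. This holds in every dimension and at every time lag, with no smoothness or mixing assumption. For potentials with Hessian bounded below by $-\kappa$, the best constant at lag $\eta$ is of order $\sqrt{1+\kappa\eta}$. We also prove a bound for the KL divergence between kernels. As a consequence, a contrastive task on single observations learns the kernels at all lags at once, and in the log-concave case estimating the law of a transition has the same minimax risk as estimating the stationary density, up to a universal factor.
\end{abstract}

\section{Introduction}

Self-supervised methods for time series take their training signal from the order of the observations. A typical task shows the model two points and asks whether the second one really followed the first. It is natural to expect that a task of this kind is needed if the goal is to learn the dynamics.

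\citet{liu} analyze such a task for the Langevin diffusion with a strongly convex potential. They show that a classifier with small loss yields an estimate of the transition kernel at the lag $\eta$ used to form the pairs. Their guarantees require either a contrast distribution within a constant factor of the kernel at every starting point, or a small lag and a factor exponential in the dimension. Each new lag calls for a new classifier.

In this paper, we ask what is lost if the order of the observations is thrown away. Unordered observations let us estimate the stationary density $\pi=e^{-f}$ by some $\hpi=e^{-\hat f}$, and we can then run the diffusion with drift $-\nabla\hat f$. The difficulty is that $\nabla\hat f$ can be arbitrarily far from $\nabla f$ in $L^2(\pi)$ while $\hpi$ is arbitrarily close to $\pi$, even when both potentials are convex. Errors in the drift have had no time to act at very short lags, and they are forgotten at very long ones. At the intermediate lags that motivate \citet{liu}, neither argument applies.

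We show that only a universal constant is lost. On log-concave densities, the map from $\pi$ to the law of the pair $(x_0,x_\eta)$ is bi-Lipschitz for the Hellinger distance, with constants $1$ and $15$. Thus this law on $\R^{2d}$, which usually has no closed form, is as easy to estimate as its marginal on $\R^d$. We also determine the price of non-convexity up to a constant factor. To our knowledge, no Lipschitz bound of this kind was known, even with a constant depending on the dimension.

\section{Related Work}

The closest result we know is the stability theorem of \citet{asz}. They attach a reversible diffusion to every log-concave measure, and prove that weak convergence of the measures implies weak convergence of the diffusions. For reflected Brownian motion in increasing domains, see also \citet{burdzy}. These results are qualitative. Theorem~\ref{thm:hell} gives a linear rate in a strong metric, uniformly over measures, lags and dimensions.

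Standard quantitative comparisons of two diffusions use a norm of the difference of their drifts. This is the case for Girsanov's theorem, for the entropy estimates of \citet{brs}, and for the parametrix bounds of \citet{konakov}. \citet{fathi} go in the direction opposite to ours, from coefficients to stationary measures. \citet{cao} show that a small $L^2(\pi)$ error in the drift can ruin Langevin dynamics started away from stationarity. We start at stationarity and allow the drift error to be arbitrarily large.

On the statistical side, \citet{xu} develops contrastive learning from pairs for general Markov kernels with bounded densities. When the diffusion coefficient is unknown, the stationary density does not identify the process and transitions are needed \citep{ghr,nickl}. Our setting has a known diffusion coefficient, as in \citet{liu}. The task we use is the noise contrastive estimation of \citet{nce}; what is new is the guarantee for the kernel.

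Finally, our proofs borrow several tools. Interpolating between a heat semigroup and an infimum convolution is a method of \citet{kuwada} and \citet{bgl15}. Bounding entropy through the Jacobian of a monotone map follows \citet{mccann} and \citet{cordero}, and the matching Hessian term appears in the Wasserstein dissipation of \citet{bgg}. Comparing gradient flows through values of their potentials is the idea behind evolution variational inequalities \citep{ags}. Turning a coupling into a divergence bound by Harnack inequalities goes back to \citet{wang} and is developed by \citet{shifted}.

\section{Main Results}

We first describe the model and the task, then explain why the standard argument does not suffice, and then state the guarantees.

\subsection{Setup}

For a probability density $\pi=e^{-f}$ on $\R^d$, the \emph{$\pi$-diffusion} is the solution of
\begin{equation}
dx_t=-\nabla f(x_t)\,dt+\sqrt2\,dW_t .
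\end{equation}
It is reversible with respect to $\pi$. We write $p_\pi^t(x)$ for the law of $x_t$ given $x_0=x$, and $P_\pi^t$ for the corresponding operator on functions. When $x_0\sim\pi$, the law of $(x_0,x_\eta,\dots,x_{n\eta})$ is denoted by $Q_\pi^{\eta,n}$, and $Q_\pi^\eta:=Q_\pi^{\eta,1}$ is the \emph{pair law}.

\begin{definition}
For $\kappa\ge0$, let $\gP_\kappa$ be the set of probability densities $e^{-f}$ with finite second moment such that $f\in C^2$, $\nabla^2f$ is bounded, and $\nabla^2f\succeq-\kappa I$.
\end{definition}

Neither the second moment nor the upper bound on the Hessian enters any of our estimates. The densities considered by \citet{liu} belong to $\gP_0$, and $\kappa>0$ allows multimodal densities.

We use the squared Hellinger distance $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\in[0,2]$ and the R\'enyi divergence $D_2(\mu\|\nu)=\log\int (d\mu/d\nu)\,d\mu$. Recall that $\TV^2\le H^2\le\KL$, and that $H^2$ and $\KL$ are jointly convex and do not increase under Markov kernels.

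\subsubsection{Contrastive learning task}

Fix a known contrast density $q>0$. An example is produced by drawing a uniform label in $\{0,1\}$, and then drawing a single point from $\pi$ if the label is $1$ and from $q$ otherwise. A candidate density $\hpi$ defines the classifier $h_\hpi=\hpi/(\hpi+q)$. We denote by $\gE_{\rm ce}(\hpi)$ and $\gE_{\rm sq}(\hpi)$ the excess of its population risk over that of $h_\pi$, for the cross-entropy and the squared loss respectively. The estimate of the transition kernel at any lag $\eta$ is $p^\eta_\hpi$.

\subsection{What the Drift Error Misses}

With infinite data, the task returns the Bayes classifier $h_\pi$. This determines $\pi$ and hence every kernel. For an approximate solution $\hpi=e^{-\hat f}$, Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\E_{x\sim\pi}\KL\big(p^\eta_\pi(x)\,\|\,p^\eta_\hpi(x)\big)\le\frac\eta4\,\E_\pi\|\nabla f-\nabla\hat f\|^2 .
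\end{equation}
The right side is not controlled by $H(\pi,\hpi)$. For example, let $\pi$ be the standard Gaussian on $\R$ and let $\hpi(x)\propto\pi(x)e^{-M\psi(x-a)}$, where $\psi$ is smooth and convex, has bounded second derivative, and vanishes exactly on $(-\infty,0]$. Then $H^2(\pi,\hpi)\le2\pi([a,\infty))$ for every $M>0$, while the right side of \eqref{eq:girsanov} grows like $M^2$. The bound is loose because it compares entire paths, and we only observe their endpoints.

\subsection{Statement of main results}

\paragraph{Guarantees in Hellinger distance}
Our main result removes the drift from the comparison.

\begin{theorem}\label{thm:hell}
Let $\pi,\hpi\in\gP_\kappa$. For every $\eta>0$ and $n\ge1$,
\begin{equation}\label{eq:main}
H(\pi,\hpi)\le H\big(Q_\pi^{\eta,n},Q_\hpi^{\eta,n}\big)\le15\sqrt{n(1+10\kappa\eta)}\;H(\pi,\hpi),
\end{equation}
and
\begin{equation}\label{eq:cond}
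\E_{x\sim\pi}H^2\big(p^\eta_\pi(x),p^\eta_\hpi(x)\big)\le256\,(1+10\kappa\eta)\,H^2(\pi,\hpi).
\end{equation}
Moreover, \eqref{eq:main} holds with $\kappa=0$ for all log-concave densities $\pi,\hpi$.
\end{theorem}

In the last statement, the $\pi$-diffusion is the one associated with the Dirichlet form $\int\|\nabla\varphi\|^2d\pi$. The two densities may have different supports. For instance, if $K'\subset K$ are convex bodies, the pair laws of their stationary reflected Brownian motions satisfy $H^2\le450\,\mathrm{vol}(K\setminus K')/\mathrm{vol}(K)$ at every lag.

The dependence on $\kappa\eta$ is optimal. In particular, convexity cannot simply be dropped.

\begin{theorem}\label{thm:sharp}
There is a universal $c_0>0$ such that for all $d\ge1$, $\kappa\ge0$ and $\eta>0$, some distinct $\pi,\hpi\in\gP_\kappa$ satisfy
$H^2(Q^\eta_\pi,Q^\eta_\hpi)\ge c_0(1+\kappa\eta)H^2(\pi,\hpi)$.
\end{theorem}

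\paragraph{Guarantees in KL divergence}
The averaged KL divergence studied by \citet{liu} can also be bounded without derivatives, using a stronger measure of the density error.

\begin{theorem}\label{thm:kl}
Let $\pi,\hpi\in\gP_\kappa$. For every $\eta>0$,
\[
\E_{x\sim\pi}\KL\big(p^\eta_\pi(x)\,\|\,p^\eta_\hpi(x)\big)\le14\,(1+10\kappa\eta)\big[\KL(\pi\|\hpi)+D_2(\hpi\|\pi)\big].
\]
\end{theorem}

\paragraph{Consequences for learning}
A good classifier for single observations now gives good kernels at all lags. Below, $\beta(\tau)=\E_{x\sim\pi}\TV(p^\tau_\pi(x),\pi)$ is the mixing coefficient.

\begin{corollary}\label{cor:nce}
Let $\pi,\hpi\in\gP_\kappa$. The following bounds hold simultaneously for all $\eta>0$.
\begin{enumerate}
\item[(i)] If $\hpi\le c_q\,q$, then
$\E_{\pi}H^2(p^\eta_\pi,p^\eta_\hpi)\le512\,(1+c_q)(1+10\kappa\eta)\,\gE_{\rm ce}(\hpi)$.
\item[(ii)] If $\pi/q$ and $\hpi/q$ take values in $[1/c_q,c_q]$, then
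$\E_{\pi}\KL(p^\eta_\pi\|p^\eta_\hpi)\le56\,(1+c_q)^3(1+10\kappa\eta)\,\gE_{\rm sq}(\hpi)$.
\item[(iii)] Let $\gH\subset\gP_\kappa$ be a finite class that contains $\pi$ and whose members are at most $c_q\,q$. Form $N$ examples from one stationary trajectory, using $x_{i\tau}$ when the $i$-th label is $1$. If $\hpi$ minimizes the empirical cross-entropy over $\gH$, then with probability at least $1-\delta-N\beta(\tau)$,
\[
\E_{\pi}H^2(p^\eta_\pi,p^\eta_\hpi)\le1024\,(1+c_q)(1+10\kappa\eta)\,\frac{\log(|\gH|/\delta)}{N}.
\]
\end{enumerate}
\end{corollary}

Part (ii) is the counterpart of Theorem 2 of \citet{liu}. There, $q$ must be within a factor $c_q$ of $p_\pi^\eta(x)$ for every $x$, which no $q$ achieves for the Ornstein--Uhlenbeck process. Here $q$ is compared only with stationary densities. We note two limitations. A poorly chosen $q$ can still make $c_q$ exponential in $d$. Also, the estimate is a diffusion to be simulated, whereas a classifier on pairs gives a formula for the transition density.

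Theorem~\ref{thm:hell} applies equally to density estimators that involve no contrast distribution.

\begin{corollary}\label{cor:minimax}
Fix a class of log-concave densities and any observation model indexed by it. Let $r$ and $r_\eta$ be the minimax risks for estimating $\pi$ and $Q^\eta_\pi$ in squared Hellinger loss. Then $r\le r_\eta\le900\,r$ for every $\eta>0$.
\end{corollary}

As an illustration, for $d\ge2$ the log-concave maximum likelihood estimator from $N$ independent points satisfies $\E H^2(\pi,\hpi)=O_d(N^{-2/(d+1)}\log N)$ \citep{kim,kur}. By Theorem~\ref{thm:hell}, the same rate holds for $\E\sup_{\eta>0}H^2(Q^\eta_\pi,Q^\eta_\hpi)$. This is so even though $\hpi$ vanishes outside the convex hull of the data, where it has no drift to put in \eqref{eq:girsanov}.

\section{Transport Machinery for Comparing Two Diffusions}\label{sec:tech}

The main step is to show that two diffusions with close stationary densities can be coupled to end at nearby points. We begin with the standard estimates that we need. Let $\sigma_t=(1-e^{-2\kappa t})/(2\kappa)$, with $\sigma_t=t$ if $\kappa=0$, and note that $\sigma_t\ge te^{-\kappa t}$.

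\begin{lemma}[\citet{wang}; \citet{bgl}, Sections 3.2, 4.7 and 5.6]\label{lem:std}
Let $\pi\in\gP_\kappa$ and $t>0$. For bounded measurable $\varphi$ and $x,y\in\R^d$,
\begin{gather}
\Lip(P^t_\pi\varphi)\le e^{\kappa t}\Lip(\varphi),\qquad
2\sigma_t\|\nabla P^t_\pi\varphi\|^2\le P^t_\pi(\varphi^2),\label{eq:grad}\\
\KL\big(p^t_\pi(x)\|p^t_\pi(y)\big)\le\frac{\|x-y\|^2}{4\sigma_t},\qquad
D_2\big(p^t_\pi(x)\|p^t_\pi(y)\big)\le\frac{\|x-y\|^2}{2\sigma_t}.\label{eq:harnack}
\end{gather}
\end{lemma}

Throughout this section, fix $t>0$ with $\kappa t\le1/20$. Set $R=\sqrt{2t}$ and define the cost
\[
c(v)=\min_{w\in\R^d}\Big\{\tfrac12\|w\|^2+R\|v-w\|\Big\}
=\begin{cases}\|v\|^2/2,&\|v\|\le R,\\ R\|v\|-R^2/2,&\|v\|>R.\end{cases}
\]
Let $\gT(\mu,\mu')$ be the infimum of $\E\,c(z-z')$ over couplings of $z\sim\mu$ and $z'\sim\mu'$. Running a common diffusion converts this cost into Hellinger distance.

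\begin{lemma}\label{lem:smooth}
For $\pi\in\gP_\kappa$ and probability measures $\mu,\mu'$, we have $H^2(\mu P^t_\pi,\mu'P^t_\pi)\le\gT(\mu,\mu')/t$.
\end{lemma}
\begin{proof}
By joint convexity it suffices to treat point masses at $z,z'$. Put $a=\|z-z'\|/R$. By \eqref{eq:harnack}, the left side is at most $\min\{2,\frac23a^2\}$. The right side is $a^2$ for $a\le1$ and $2a-1$ for $a\ge1$. Finally, $2a-1\ge\frac23a^2$ on $[1,\frac32]$, and $2a-1\ge2$ for $a\ge\frac32$.
\end{proof}

\subsection{Bounding the transport cost by relative entropy}

Call $e^{-f}\in\gP_\kappa$ \emph{regular} if $f$ is smooth and each of its derivatives of order at least two is bounded. In this case the semigroup preserves the class $C_b^\infty$ of bounded smooth functions with bounded derivatives, with bounds that are locally uniform in time. It also maps bounded functions to smooth ones.

\begin{lemma}\label{lem:key}
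If $\nu,\pi\in\gP_\kappa$ are regular, then
$\E_{x\sim\nu}\gT\big(p^t_\nu(x),p^t_\pi(x)\big)\le12\,t\,\KL(\nu\|\pi)$.
\end{lemma}

It is important that only one direction of KL appears, since this is what will let us pass to the Hellinger distance. The idea of the proof is as follows. At time $s$, each starting point has its own transport map. We average these maps over the starting point, conditionally on the current position. This conditional law varies slowly with the position, so a small step along the averaged map is injective. The change of variables formula for that step then bounds the growth of the cost by $\KL(\nu\|\pi)$.

\begin{proof}
Write $\pi=e^{-f}$ and $K=\KL(\nu\|\pi)$.

\emph{Step 1: duality.}
Let $\varphi^\flat(z)=\min_y\{\varphi(y)+\frac12\|y-z\|^2\}$. Kantorovich duality gives
\[
\gT(\mu,\mu')=\sup_\varphi\Big\{\int\varphi^\flat\,d\mu-\int\varphi\,d\mu'\Big\},
\]
where $\varphi$ ranges over bounded $R$-Lipschitz functions. Indeed, by the definition of $c$, the $c$-transform of a bounded function is the $\flat$-transform of its largest $R$-Lipschitz minorant. By mollification and separability under bounded, locally uniform convergence, we may restrict the supremum to a fixed countable subset of $C_b^\infty$ containing $0$. By monotone convergence, it is then enough to prove
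\begin{equation}\label{eq:dual}
\sum_j\int_{E_j}\big(P^t_\nu\varphi_j^\flat-P^t_\pi\varphi_j\big)\,d\nu\le12\,tK
\end{equation}
for every finite Borel partition $(E_j)$ of $\R^d$ and all $R$-Lipschitz $\varphi_j\in C_b^\infty$.

\emph{Step 2: interpolation.}
For $s\in(0,t]$, define
\[
\lambda=\sqrt{s/t},\qquad w_j=P^s_\nu\mathbf 1_{E_j},\qquad G_j=P^{t-s}_\pi\varphi_j,\qquad
U_j(z)=\min_y\Big\{G_j(y)+\frac{\|y-z\|^2}{2\lambda}\Big\}.
\]
The $w_j$ are smooth, nonnegative and sum to one. Let $T_j(z)$ be a Borel choice of minimizer, and put $V_j(z)=T_j(z)-z$ and $v^2=\sum_jw_j\|V_j\|^2$. The first-order condition and \eqref{eq:grad} give
\begin{equation}\label{eq:V}
V_j=-\lambda\nabla G_j(T_j),\qquad\|V_j\|\le\lambda e^{\kappa t}R=e^{\kappa t}\sqrt{2s}\le1.1\sqrt{2\sigma_s}.
\end{equation}
The function $U_j$ is bounded and Lipschitz, with $\lambda\nabla U_j=-V_j$ almost everywhere. The map $T_j$ is a selection of the subdifferential of the convex function $\frac12\|z\|^2-\lambda U_j(z)$. Hence it is monotone, and by Alexandrov's theorem it has a symmetric derivative $M_j\succeq0$ almost everywhere. Differentiating the identity in \eqref{eq:V} yields $(I+\lambda\nabla^2G_j(T_j))M_j=I$. Therefore $M_j\succ0$ and
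\begin{equation}\label{eq:M}
\log\det M_j\ge-\lambda\Delta G_j(T_j).
\end{equation}

Define
\[
\Psi(s)=\sum_j\int w_jU_j\,d\nu=\sum_j\int_{E_j}P^s_\nu U_j\,d\nu ,
\]
where the equality is reversibility. If we set $U_j=G_j$ at $s=0$, then $U_j$ is bounded and jointly continuous in $(s,z)$. So $\Psi$ is continuous on $[0,t]$, and the left side of \eqref{eq:dual} equals $\Psi(t)-\Psi(0)$.

We bound the upper right derivative $D^+\Psi(s)$ for $s\in(0,t)$. Since $w_j$ is in the domain of the generator of the $\nu$-diffusion and $U_j$ is in the domain of its Dirichlet form, the variation of $w_j$ contributes
\[
-\int\langle\nabla w_j,\nabla U_j\rangle\,d\nu=\frac1\lambda\int\langle\nabla w_j,V_j\rangle\,d\nu .
\]
For the variation of $U_j$, use the minimizer at time $s$ as a competitor at later times. This bounds the difference quotients of $U_j$ from above by functions that are $O(1+\|z\|)$ and converge to
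\[
(\partial_sG_j)(T_j)-\frac{\|V_j\|^2}{4s\lambda},\qquad\text{where }\ \partial_sG_j=-\Delta G_j+\langle\nabla f,\nabla G_j\rangle .
\]
Introduce the matrix $A$ and the scalars $B,F$ given by
\[
A=\sum_jV_j\nabla w_j^\top,\qquad B=\lambda\sum_jw_j\Delta G_j(T_j),\qquad F=\sum_jw_j\langle\nabla f(T_j),V_j\rangle .
\]
By dominated convergence and \eqref{eq:V}, we obtain
\begin{equation}\label{eq:dpsi}
\lambda\,D^+\Psi(s)\le\int\Big(\tr A-B-F-\frac{v^2}{4s}\Big)d\nu .
\end{equation}

\emph{Step 3: the averaged map is injective.}
For fixed vectors $a_j\in\R^d$, apply the second bound in \eqref{eq:grad} to each coordinate of $\sum_ja_j\mathbf 1_{E_j}$ and sum. In the Frobenius norm, this gives
\[
\Big\|\sum_ja_j\nabla w_j(z)^\top\Big\|_{\rm F}^2\le\frac1{2\sigma_s}\sum_jw_j(z)\|a_j\|^2\qquad\text{for all }z.
\]
Together with \eqref{eq:V}, this has two consequences. First,
\begin{equation}\label{eq:A}
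\|A\|_{\rm F}^2\le\frac{v^2}{2\sigma_s}\le(1.1)^2 .
\end{equation}
Second, for each fixed $z'$ the map $z\mapsto\sum_jw_j(z)V_j(z')$ is $1.1$-Lipschitz. Now let $u=1/6$ and
\[
S(z)=(1-u)z+u\sum_jw_j(z)T_j(z).
\]
Because the weights sum to one,
\[
S(z)-S(z')=(1-u)(z-z')+u\sum_jw_j(z)\big(T_j(z)-T_j(z')\big)+u\sum_j\big(w_j(z)-w_j(z')\big)V_j(z').
\]
Each $T_j$ is monotone, so $\langle S(z)-S(z'),z-z'\rangle\ge(1-2.1u)\|z-z'\|^2$. Thus $S$ is injective.

\emph{Step 4: change of variables.}
Almost everywhere, $S$ is differentiable with $DS=(1-u)I+u\sum_jw_jM_j+uA$. With $\bar A=(A+A^\top)/2$, the symmetric part of $DS$ is the convex combination
\[
\Big(\frac12-u\Big)I+\sum_juw_jM_j+\frac12\big(I+2u\bar A\big).
\]
By \eqref{eq:A}, the eigenvalues of $2u\bar A$ lie in $[-\frac12,\frac12]$, where $\log(1+a)\ge a-a^2$. Adding an antisymmetric matrix to a positive definite one cannot decrease the determinant. Concavity of $\log\det$, together with \eqref{eq:M} and \eqref{eq:A}, therefore gives
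\begin{equation}\label{eq:jac}
\log\det DS\ge-uB+u\tr A-2u^2\|A\|_{\rm F}^2\ge u(\tr A-B)-\frac{u^2v^2}{\sigma_s}.
\end{equation}
Next, for fixed $z$ the function $f_z=f+\frac\kappa2\|\cdot-z\|^2$ is convex. Hence
\begin{equation}\label{eq:pot}
f(S)-f(z)\le u\sum_jw_j\big(f_z(T_j)-f_z(z)\big)\le u\sum_jw_j\langle\nabla f_z(T_j),V_j\rangle=u(F+\kappa v^2).
\end{equation}
Since $S$ is injective, the area formula on its set of differentiability \citep[3.1.8 and 3.2.5]{federer} gives $\int\pi(S(z))\det DS(z)\,dz\le1$. Inserting \eqref{eq:jac} and \eqref{eq:pot}, we get
\[
\int e^{u\Gamma}d\pi\le1,\qquad\Gamma:=\tr A-B-F-\Big(\frac u{\sigma_s}+\kappa\Big)v^2 .
\]
The function $\Gamma$ has at most linear growth, so it is $\nu$-integrable. The Donsker--Varadhan inequality now yields $\int\Gamma\,d\nu\le K/u=6K$.

Finally, $u/\sigma_s+\kappa\le(e^{1/20}/6+1/20)/s<1/(4s)$, so the integrand in \eqref{eq:dpsi} is at most $\Gamma$. Thus $D^+\Psi(s)\le6K\sqrt{t/s}$ for every $s\in(0,t)$. Since $\Psi$ is continuous, integrating gives \eqref{eq:dual}.
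\end{proof}

Note that estimating $\tr A$ by $\sqrt d\,\|A\|_{\rm F}$ would have introduced the dimension. We never need to estimate it, because the same trace appears in the Jacobian of $S$.

\subsection{From pairs to longer sequences}

The next lemma will remove the restriction on $\kappa t$. It is a form of the inequality of \citet{blakley}, and we include a proof in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Consider two stationary reversible Markov chains on $\R^d$. Let $Q,\hat Q$ be their laws on two consecutive states, and $Q^{(n)},\hat Q^{(n)}$ their laws on $n+1$ consecutive states. Then $H^2(Q^{(n)},\hat Q^{(n)})\le nH^2(Q,\hat Q)$.
\end{lemma}

\section{Proofs of Main Results}

We prove Theorems~\ref{thm:hell} and~\ref{thm:kl} here. The example for Theorem~\ref{thm:sharp} and the calculations for the corollaries are in the appendix.

\subsection{Proof of Theorem \ref{thm:hell}}

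Lemmas~\ref{lem:smooth} and~\ref{lem:key} allow us to change the potential during the first half of the lag, because the second half smooths out the resulting displacement. They do not allow us to change it during the second half. For that, we reverse time and use them again.

\begin{proof}[Proof of Theorem \ref{thm:hell}]
The lower bound in \eqref{eq:main} follows by taking marginals.

\emph{Step 1: changing one half at a time.}
Let $\eta=2t$ with $\kappa\eta\le1/10$. Let $\nu,\pi$ be regular and $K=\KL(\nu\|\pi)$. Write $[\mu;\alpha,\alpha']$ for the joint law of the endpoints of the process that starts from $\mu$, follows the $\alpha$-diffusion for time $t$, and then follows the $\alpha'$-diffusion for time $t$. A superscript $\top$ exchanges the two endpoints. Consider the sequence
\[
Q^\eta_\pi=[\pi;\pi,\pi],\quad[\nu;\pi,\pi],\quad[\nu;\nu,\pi],\quad[\pi;\pi,\nu]^\top,\quad[\nu;\pi,\nu]^\top,\quad[\nu;\nu,\nu]^\top=Q^\eta_\nu .
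\]
The first and fourth moves change only the initial law, so each has Hellinger length $H(\nu,\pi)\le\sqrt K$. The second and fifth moves change only the dynamics in the first half. Conditioning on the starting point and applying Lemmas~\ref{lem:smooth} and~\ref{lem:key}, each has length at most $\sqrt{12K}$.

For the third move, consider drawing a midpoint $z$ and then outputting a pair with law $p^t_\nu(z)\otimes p^t_\pi(z)$. By reversibility, the result has law $[\nu;\nu,\pi]$ if $z\sim\nu$, and law $[\pi;\pi,\nu]^\top$ if $z\sim\pi$. So this move has length at most $H(\nu,\pi)\le\sqrt K$. In total,
\begin{equation}\label{eq:onesided}
H(Q^\eta_\pi,Q^\eta_\nu)\le\big(3+2\sqrt{12}\big)\sqrt K\le10\sqrt{\KL(\nu\|\pi)} .
\end{equation}

\emph{Step 2: the geometric mean.}
Let $\pi,\hpi$ be regular and $\epsilon=H(\pi,\hpi)$. Put $a=\int\sqrt{\pi\hpi}=1-\epsilon^2/2$ and $\nu=\sqrt{\pi\hpi}/a$. Then $\nu$ is a regular member of $\gP_\kappa$, and
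\[
\KL(\nu\|\pi)+\KL(\nu\|\hpi)=-2\log a\le\epsilon^2/a .
\]
Applying \eqref{eq:onesided} twice gives $H(Q^\eta_\pi,Q^\eta_\hpi)\le10\sqrt{2/a}\,\epsilon$. This is at most $15\epsilon$ when $\epsilon\le1/10$. When $\epsilon>1/10$, the bound $15\epsilon$ holds because $H\le\sqrt2$.

\emph{Step 3: all lags.}
For general $\eta$, let $k=\lfloor10\kappa\eta\rfloor+1$. Step 2 applies at lag $\eta/k$, and $Q^{\eta,n}_\pi$ is a marginal of $Q^{\eta/k,nk}_\pi$. Lemma~\ref{lem:chain} gives $H^2(Q^{\eta,n}_\pi,Q^{\eta,n}_\hpi)\le225\,nk\,\epsilon^2$, which proves \eqref{eq:main} for regular densities.

\emph{Step 4: removing regularity.}
Let $\pi=e^{-f}\in\gP_\kappa$. Convolving $f$ with an even, smooth, compactly supported mollifier of width $\delta$ and normalizing gives a regular $\pi_\delta=e^{-f_\delta}\in\gP_\kappa$. Since $\nabla^2f$ is bounded, $f_\delta\to f$ and $\nabla f_\delta\to\nabla f$ uniformly as $\delta\to0$. Hence $H(\pi_\delta,\pi)\to0$, and $Q^{\eta,n}_{\pi_\delta}\to Q^{\eta,n}_\pi$ weakly by Gr\"onwall's inequality. The Hellinger distance is jointly lower semicontinuous under weak convergence, so \eqref{eq:main} extends to $\gP_\kappa$.

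If $\pi$ is any log-concave density, take instead $\pi_\delta=\pi*\mathcal N(0,\delta I)$. Its potential has Hessian between $0$ and $I/\delta$, so $\pi_\delta\in\gP_0$, and $H(\pi_\delta,\pi)\to0$. By the stability theorem of \citet{asz}, weak convergence of log-concave probability measures implies weak convergence of the finite-dimensional laws of their stationary diffusions. Lower semicontinuity applies again.

Finally, the left side of \eqref{eq:cond} is the squared Hellinger distance between $Q^\eta_\pi$ and the law of $(x,x')$ with $x\sim\pi$ and $x'\sim p^\eta_\hpi(x)$. The latter law is at distance $H(\pi,\hpi)$ from $Q^\eta_\hpi$, so \eqref{eq:cond} follows from \eqref{eq:main} and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kl}}

With the stronger measure of error, a synchronous coupling can replace Lemma~\ref{lem:key}. The new difficulty is that KL has no triangle inequality, so the two changes of potential must be carried out on one probability space.

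\begin{proof}[Proof of Theorem \ref{thm:kl}]
Write $\pi=e^{-f}$, $\hpi=e^{-\hat f}$, $K=\KL(\pi\|\hpi)$ and $D=K+D_2(\hpi\|\pi)$. Split the lag into $k=\lfloor10\kappa\eta\rfloor+1$ equal parts. By data processing, the chain rule and stationarity, the averaged KL divergence at lag $\eta$ is at most $k$ times that at lag $\eta/k$. So it suffices to prove the bound $14D$ when $\eta=2t$ and $\kappa t\le1/20$.

\emph{Step 1: synchronous coupling.}
Drive the $\pi$-diffusion $x_s$ and the $\hpi$-diffusion $\hat x_s$ by the same Brownian motion, with $x_0=\hat x_0\sim\pi$. Let $g=f-\hat f=\log(\hpi/\pi)$. The lower bounds on the Hessians give
\[
\frac12\frac d{ds}\|x_s-\hat x_s\|^2
=\langle\nabla f(x_s),\hat x_s-x_s\rangle+\langle\nabla\hat f(\hat x_s),x_s-\hat x_s\rangle
\le g(\hat x_s)-g(x_s)+\kappa\|x_s-\hat x_s\|^2 .
\]
We have $\E g(x_s)=-K$. By the Donsker--Varadhan inequality and data processing,
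\[
\E g(\hat x_s)\le\KL(\pi P^s_\hpi\|\hpi)+\log\int e^g\,d\hpi\le D .
\]
Gr\"onwall's inequality gives $\E\|x_t-\hat x_t\|^2\le4te^{2\kappa t}D$, and so
\[
\omega:=\frac{\E\|x_t-\hat x_t\|^2}{4\sigma_t}\le e^{3\kappa t}D\le1.2D .
\]

\emph{Step 2: coupling from both ends.}
Let $(x,z,x')$ be the stationary $\pi$-diffusion at times $0,t,2t$. Both $(x,z)$ and $(x',z)$ have the law of $(x_0,x_t)$. Using fresh randomness, draw $y$ given $(x,z)$ and $y'$ given $(x',z)$ so that both $(x,z,y)$ and $(x',z,y')$ have the law of $(x_0,x_t,\hat x_t)$. Then $\E\|y-y'\|^2\le16\sigma_t\omega$.

Let $\Lambda$ be the law of a triple generated by $x'\sim\hpi$, then $y'\sim p^t_\hpi(x')$, then $x\sim p^t_\pi(y')$. In our construction, $x'\sim\pi$, the law of $y'$ given $x'$ is $p^t_\hpi(x')$, and the law of $x$ given $(x',y',z)$ is $p^t_\pi(z)$. The chain rule, convexity and \eqref{eq:harnack} give
\[
\KL\big(\mathrm{law}(x',y',x)\,\|\,\Lambda\big)\le K+\E\,\KL\big(p^t_\pi(z)\|p^t_\pi(y')\big)\le K+\omega .
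\]
Under $\Lambda$, reversibility shows that the law of $x'$ given $(x,y')$ is $p^t_\hpi(y')$. Let $\mu_{x,y'}$ be the law of $x'$ given $(x,y')$ in our construction. The chain rule in the opposite order gives
\begin{equation}\label{eq:back}
\E\,\KL\big(\mu_{x,y'}\|p^t_\hpi(y')\big)\le K+\omega .
\end{equation}

Now $p^{2t}_\pi(x)=\E[\mu_{x,y'}\mid x]$ and $p^{2t}_\hpi(x)=\E[p^t_\hpi(y)\mid x]$. For any three probability measures, the Donsker--Varadhan inequality applied to $\log(d\mu_2/d\mu_3)$ gives $\KL(\mu_1\|\mu_3)\le2\KL(\mu_1\|\mu_2)+D_2(\mu_2\|\mu_3)$. Combining this with joint convexity, \eqref{eq:back} and \eqref{eq:harnack},
\begin{align*}
\E\,\KL\big(p^{2t}_\pi(x)\|p^{2t}_\hpi(x)\big)
&\le\E\,\KL\big(\mu_{x,y'}\|p^t_\hpi(y)\big)\\
&\le2(K+\omega)+\frac{\E\|y-y'\|^2}{2\sigma_t}\le2K+10\omega\le14D .\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

For Langevin diffusions with convex potentials, the Hellinger error of the stationary density controls that of the transition kernel at every lag, up to a universal factor. Without convexity the factor is of order $\sqrt{1+\kappa\eta}$. So within these classes, estimating the kernel directly can improve substantially on estimating the density only when $\kappa\eta$ is large, as with the rare barrier crossings behind Theorem~\ref{thm:sharp}.

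Several questions remain. We do not know whether the term $D_2(\hpi\|\pi)$ can be removed from Theorem~\ref{thm:kl}. This would follow from a version of Lemma~\ref{lem:key} for the quadratic cost, but our proof needs the truncation to make $S$ injective. What is the best constant in Theorem~\ref{thm:hell}? Does a dimension-free Lipschitz bound hold in total variation?

\begin{thebibliography}{99}
\small
\bibitem[Altschuler and Chewi(2023)]{shifted} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem[Ambrosio et~al.(2009)]{asz} L.~Ambrosio, G.~Savar\'e, and L.~Zambotti. Existence and stability for Fokker--Planck equations with log-concave reference measure. \emph{Probab. Theory Related Fields}, 145, 2009.
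\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bakry et~al.(2015)]{bgl15} D.~Bakry, I.~Gentil, and M.~Ledoux. On Harnack inequalities and optimal transportation. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 14, 2015.
\bibitem[Blakley and Roy(1965)]{blakley} G.~R. Blakley and P.~Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.}, 16, 1965.
\bibitem[Bogachev et~al.(2016)]{brs} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271, 2016.
\bibitem[Bolley et~al.(2012)]{bgg} F.~Bolley, I.~Gentil, and A.~Guillin. Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J. Funct. Anal.}, 263, 2012.
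\bibitem[Burdzy and Chen(1998)]{burdzy} K.~Burdzy and Z.-Q. Chen. Weak convergence of reflecting Brownian motions. \emph{Electron. Commun. Probab.}, 3, 1998.
\bibitem[Cao et~al.(2026)]{cao} D.~Y. Cao, A.~Y. Chen, K.~Sridharan, and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem[Cordero-Erausquin(2002)]{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161, 2002.
\bibitem[Fathi and Mikulincer(2020)]{fathi} M.~Fathi and D.~Mikulincer. Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. arXiv:2010.14178, 2020.
\bibitem[Federer(1969)]{federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem[Gobet et~al.(2004)]{ghr} E.~Gobet, M.~Hoffmann, and M.~Rei\ss. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.}, 32, 2004.
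\bibitem[Gutmann and Hyv\"arinen(2010)]{nce} M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In \emph{AISTATS}, 2010.
\bibitem[Kim and Samworth(2016)]{kim} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Konakov et~al.(2015)]{konakov} V.~Konakov, A.~Kozhina, and S.~Menozzi. Stability of densities for perturbed diffusions and Markov chains. arXiv:1506.08758, 2015.
\bibitem[Kur et~al.(2019)]{kur} G.~Kur, Y.~Dagan, and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.
\bibitem[Kuwada(2010)]{kuwada} K.~Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.}, 258, 2010.
\bibitem[Liu et~al.(2021)]{liu} B.~Liu, P.~Ravikumar, and A.~Risteski. Contrastive learning of strong-mixing continuous-time stochastic processes. In \emph{AISTATS}, 2021.
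\bibitem[McCann(1997)]{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem[Nickl(2024)]{nickl} R.~Nickl. Consistent inference for diffusions from low frequency measurements. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Wang(1997)]{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109, 1997.
\bibitem[Xu(2026)]{xu} A.~Xu. A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232, 2026.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma \ref{lem:chain} (longer sequences)}\label{app:chain}

Let $a=\int\sqrt{dQ\,d\hat Q}$ and $a_n=\int\sqrt{dQ^{(n)}d\hat Q^{(n)}}$. We may assume $a>0$. The probability measure $\rho=\sqrt{Q\hat Q}/a$ is symmetric, so its two marginals agree and it is the pair law of a stationary Markov chain. Let $\rho^{(n)}$ be the law of $n+1$ consecutive states of this chain. With a subscript $1$ denoting first marginals, the chain rule gives
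\[
\KL(\rho^{(n)}\|Q^{(n)})=n\,\KL(\rho\|Q)-(n-1)\KL(\rho_1\|Q_1)\le n\,\KL(\rho\|Q),
\]
and likewise for $\hat Q$. By Jensen's inequality,
\[
-2\log a_n\le\KL(\rho^{(n)}\|Q^{(n)})+\KL(\rho^{(n)}\|\hat Q^{(n)})\le n\big[\KL(\rho\|Q)+\KL(\rho\|\hat Q)\big]=-2n\log a .
\]
Thus $2(1-a_n)\le2(1-a^n)\le2n(1-a)$, which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:sharp} (the price of non-convexity)}

Multiplying both densities by the same Gaussian density in the other coordinates reduces the problem to $d=1$. Rescaling space and time shows that only the product $\kappa\eta$ matters. When this product is bounded, the claim follows from the lower bound in \eqref{eq:main}. So it is enough to find an example for every sufficiently large value of $\kappa\eta$.

Let $\gamma$ be the standard Gaussian density and $\bar\gamma(r)=\int_r^\infty\gamma$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For large $m$, set
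\[
\pi(x)=\frac{\gamma(x-m)+\gamma(x+m)}2=\gamma(m)e^{-x^2/2}\cosh(mx),\qquad
\hpi(x)=\frac{\pi(x)e^{-10\psi(mx)}}Z,\qquad
\eta=\frac{20}{m\gamma(m)},
\]
where $Z$ is the normalizing constant. Both densities lie in $\gP_\kappa$ for $\kappa=c_1m^2$, where $c_1=1+10\|\psi''\|_\infty$. The product $\kappa\eta=20c_1m/\gamma(m)$ takes every sufficiently large value.

On $[-2/m,2/m]$ we have $\pi\le4\gamma(m)$, so this interval has mass $\delta\le16\gamma(m)/m$ under $\pi$. Hence $1/2\le1-\delta\le Z\le1$ for large $m$, and
\begin{equation}\label{eq:close}
H^2(\pi,\hpi)\le2\delta\le\frac{640\,c_1}{\kappa\eta}.
\end{equation}

We compare the probabilities that $x_0$ and $x_\eta$ have opposite signs. By Muckenhoupt's criterion \citep[Section 4.5]{bgl}, the Poincar\'e constant of the even density $\pi$ is at most $4\sup_{x>0}\pi([x,\infty))\int_0^x1/\pi$. We have $\pi(x)\ge\gamma(x-m)/2$ and $\pi([x,\infty))\le\bar\gamma(x-m)$. Also, $\int_0^m1/\gamma\le2/(m\gamma(m))$, and $\bar\gamma(r)\int_0^r1/\gamma\le1$ for $r>0$. So the Poincar\'e constant is at most $4\big(4/(m\gamma(m))+2\big)\le\eta$. Under $Q^\eta_\pi$ it follows that $\E[\operatorname{sign}(x_0)\operatorname{sign}(x_\eta)]\le e^{-1}$, and the signs differ with probability at least $0.3$.

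For $\hpi$, let $\chi(x)=\max\{-1,\min\{mx,1\}\}$. Under $Q^\eta_\hpi$, the spectral theorem gives
\[
\E\big(\chi(x_\eta)-\chi(x_0)\big)^2\le2\eta\int(\chi')^2d\hpi\le2\eta\cdot16\,m\gamma(m)e^{-10}=640\,e^{-10}<0.03 .
\]
If the signs differ, then either $|x_0|<1/m$ or $|\chi(x_\eta)-\chi(x_0)|\ge1$. The probability of this is at most $2\delta+0.03\le0.1$ for large $m$. Therefore $H(Q^\eta_\pi,Q^\eta_\hpi)\ge\TV(Q^\eta_\pi,Q^\eta_\hpi)\ge0.2$. Together with \eqref{eq:close}, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:nce} (contrastive guarantees)}

The point in an example has density $(\pi+q)/2$, and its label is $1$ with conditional probability $h_\pi$.

\emph{Part (i).}
Let $b=\sqrt{h_\pi h_\hpi}+\sqrt{(1-h_\pi)(1-h_\hpi)}$. The conditional excess cross-entropy is the KL divergence between two Bernoulli laws, which is at least $-2\log b\ge1-b^2$. A direct calculation gives
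\[
1-b^2=\frac{q\,(\sqrt\pi-\sqrt\hpi)^2}{(\pi+q)(\hpi+q)},\qquad\text{so}\qquad
\gE_{\rm ce}(\hpi)\ge\E[1-b^2]\ge\frac{H^2(\pi,\hpi)}{2(1+c_q)} .
\]
Now apply \eqref{eq:cond}.

\emph{Part (ii).}
Put $\alpha=\pi/q$ and $\hat\alpha=\hpi/q$. Bounding each divergence by the corresponding $\chi^2$ divergence, we have
\[
\KL(\pi\|\hpi)+D_2(\hpi\|\pi)\le\int(\alpha-\hat\alpha)^2\Big(\frac1\alpha+\frac1{\hat\alpha}\Big)q,
\qquad\text{while}\qquad
\gE_{\rm sq}(\hpi)=\frac12\int\frac{(\alpha-\hat\alpha)^2\,q}{(1+\alpha)(1+\hat\alpha)^2}.
\]
Each of $1+\alpha$, $1+\hat\alpha$, $(1+\alpha)/\alpha$ and $(1+\hat\alpha)/\hat\alpha$ is at most $1+c_q$. So the first integral is at most $4(1+c_q)^3\gE_{\rm sq}(\hpi)$, and Theorem~\ref{thm:kl} applies.

\emph{Part (iii).}
The law of $(x_\tau,\dots,x_{N\tau})$ is within $N\beta(\tau)$ of $\pi^{\otimes N}$ in total variation, so it suffices to treat independent examples. Fix a candidate $\hpi\in\gH$, and let $\xi$ be its loss minus the loss of $\pi$ on one example. By the calculation in part (i),
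\[
\E e^{-\xi/2}=\E b\le1-\frac12\E[1-b^2]\le1-\frac{H^2(\pi,\hpi)}{4(1+c_q)} .
\]
By Markov's inequality, the empirical risk of this candidate is at most that of $\pi$ with probability at most $\exp\big(-NH^2(\pi,\hpi)/(4(1+c_q))\big)$. A union bound shows that, with probability at least $1-\delta$, the minimizer satisfies $H^2(\pi,\hpi)\le4(1+c_q)\log(|\gH|/\delta)/N$. On this event, \eqref{eq:cond} gives the claim for all $\eta$. \qed

\subsection{Proof of Corollary \ref{cor:minimax} (minimax risks)}

The first marginal of an estimator of $Q^\eta_\pi$ estimates $\pi$ at least as accurately, so $r\le r_\eta$. Conversely, let $\tilde\pi$ estimate $\pi$ and let $\delta>0$. From a countable dense subset of the class, choose the first $\hpi$ whose Hellinger distance to $\tilde\pi$ is within $\delta$ of the infimum. Then $H(\pi,\hpi)\le2H(\pi,\tilde\pi)+\delta$, and Theorem~\ref{thm:hell} gives $H(Q^\eta_\pi,Q^\eta_\hpi)\le30H(\pi,\tilde\pi)+15\delta$. Squaring, taking expectations and letting $\delta\to0$ gives $r_\eta\le900\,r$. \qed

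\end{document}
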